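\documentclass{llncs}
\usepackage{amsmath,amssymb,enumitem,algorithm}
\usepackage[noend]{algpseudocode}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Xf}{X_{\mathrm{free}}}
\newcommand{\Xg}{X_{\mathrm{goal}}}
\newcommand{\xic}{x_{\mathrm{ic}}}
\newcommand{\Ug}{\mathcal{U}_{\mathrm{goal}}}
\newcommand{\en}{\operatorname{end}}
\newcommand{\NULL}{\ensuremath{\mathtt{NULL}}}

\begin{document}
\title{Exact Conditions for Resolution Completeness of Label Correcting Planners, with Horizon-Independent Bounds for Generic Multi-Input Control-Affine Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The parameter choices for which the generalized label correcting (GLC) method is resolution complete are determined exactly, for cells of bounded size. The conditions involve no Lipschitz constant and apply to upper semicontinuous dynamics with convex values and unique forward solutions. For an open dense set of control-affine systems with at least two inputs, on a compact set and with a Lipschitz running cost, a polynomial resolution independent of the horizon approximates every solution that has clearance from obstacles and a margin from the input bounds. With one input, an open set of systems forces a search with one label per cell to use cells exponentially small in the horizon.
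\end{abstract}

\section{Introduction}

Kinodynamic planners that only integrate the dynamics forward must decide which of exponentially many trajectories to keep. A common rule, used by Barraquand and Latombe~\cite{BL} and in Hybrid~A$^*$~\cite{Dolgov}, keeps one trajectory in each cell of a grid. The randomized planners SST~\cite{SST} and RDG~\cite{RDG} prune in a similar way. Their analyses give asymptotic near-optimality, assuming that the neighborhoods of a reference trajectory can be joined by the system.

Paden and Frazzoli~\cite{PF} proved convergence to the optimal cost without such an assumption. Their GLC method uses a time step $1/R$, cells of side $1/\eta(R)$, a depth limit $h(R)$, and a cost threshold for pruning. For dynamics with Lipschitz constant $L_f$, their main theorem requires
\begin{equation}\label{eq:old}
\frac{h(R)}{R}\to\infty,\qquad
\frac{R}{L_f\,\eta(R)}\bigl(e^{L_fh(R)/R}-1\bigr)\to0 .
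\end{equation}
Up to a factor $\sqrt n$, the second quantity is also the clearance that their bound at finite resolution asks of a competing trajectory. The version in Paden's thesis~\cite{Thesis} allows an additive cost error and again accumulates errors up to the depth limit.

Deshpande and How~\cite{DH} recently pointed to this exponential dependence on the horizon, and removed it for differentially flat systems. They compete with trajectories whose inputs keep a margin from the input bounds, and spend that margin on correcting errors. A related use of spare control authority appears in~\cite{DXCR}. The tree in~\cite{DH} has size polynomial in the horizon, and its general command sets have size exponential in the inverse accuracy.

This paper strengthens the theorem of~\cite{PF} in two ways. First, writing $\theta(R)$ for the threshold, it replaces the second condition in \eqref{eq:old} by $\eta(R)(\theta(R)+1/R)\to\infty$. This condition is sufficient without Lipschitz continuity, and it is necessary when the cells have bounded size. For $\theta=0$ it asks that cells be small relative to the time step, a requirement familiar from grid schemes in viability theory~\cite{SP}.

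Second, for control-affine systems satisfying a Gramian condition, the exponential factor in the clearance is replaced by the reciprocal of the input margin. The price is a small cost error per unit time. Neither flatness nor a controllable linearization is assumed. On a compact set the condition is generic for two or more inputs, while for one input the conclusion fails on an open set of systems. The proof uses the oscillating variations behind the Goh condition~\cite{AS,LRR} and builds on the genericity theory of Chitour, Jean and Tr\'elat~\cite{CJT}.

Section~\ref{sec:methods} describes the methods and states the results. Section~\ref{sec:examples} gives examples, and Section~\ref{sec:analysis} contains the proofs.

\section{Label Correcting Methods}\label{sec:methods}

\subsection{Problem Formulation}

Let $\Omega\subset\RR^m$ be nonempty and bounded. A \emph{signal} is a measurable map $u:[0,\tau(u)]\to\Omega$. There is one signal of duration zero, the \emph{root}. The state obeys
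\begin{equation}\label{eq:dyn}
\dot x(t)\in F(x(t),u(t)),\qquad x(0)=\xic\in\RR^n ,
\end{equation}
and a differential equation is the case $F=\{f\}$. A signal is \emph{feasible} if \eqref{eq:dyn} has a solution in $\Xf$ on all of $[0,\tau(u)]$. Its terminal state is then written $\en(u)$, and its cost is
\[
J(u)=\int_0^{\tau(u)}g(x(t),u(t))\,dt .
\]
The set $\Ug$ of \emph{solutions} consists of the feasible signals with $\en(u)\in\Xg$. Put $c^*=\inf_{\Ug}J$, with $\inf\emptyset=J(\NULL)=\infty$. An algorithm that returns a solution or \NULL{} at each resolution $R\in\mathbb N$, with cost $J_R$, is \emph{resolution complete} if $J_R\to c^*$.

\paragraph{Assumptions.}
\begin{enumerate}[label=\textbf{A-\arabic*},leftmargin=1cm]
\item $\Xf$ and $\Xg$ are open, and $\xic\in\Xf$.
\item $F$ is upper semicontinuous on $\Xf\times\Omega$ with nonempty compact convex values. For each signal, \eqref{eq:dyn} has at most one solution in $\Xf$.
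\item $g$ is nonnegative and upper semicontinuous. Both $F$ and $g$ are bounded on $K\times\Omega$ for every compact $K\subset\Xf$.
\end{enumerate}

\begin{remark}
These assumptions cover the Lipschitz setting of~\cite{PF}, read with two properties that the argument there uses: $f$ is continuous in the input, and the running cost is nonnegative. As in~\cite{PF}, integration and collision checking are taken to be exact.
\end{remark}

\subsection{Approximation of Signals and Partition of the State Space}

Let $\Omega_R\subset\Omega$ be finite, with every point of $\Omega$ within $d(R)$ of $\Omega_R$, where $d(R)\to0$. A \emph{child} of a signal is obtained by appending a constant input from $\Omega_R$ for time $1/R$. (The step $c/R$ of~\cite{PF} differs by a choice of time unit.) The descendants of the root form a tree, in which $u$ has \emph{depth} $R\tau(u)$.

The \emph{cells} are the cubes $(k+[0,1)^n)/\eta(R)$, $k\in\mathbb Z^n$. The cell of a signal is the one containing its terminal state.

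\subsection{Algorithm Description}

\paragraph{The GLC method.}
The following is the algorithm of~\cite{PF}, with the threshold $\theta(R)\ge0$ left as a parameter. A queue initially holds the root, and no cell has a label. A signal of least cost is repeatedly removed from the queue. It is returned if it is a solution, and otherwise it is \emph{expanded}: its children are examined in any order. A child $w$ is discarded if it is infeasible, if its depth is at least $h(R)$, or if its cell has a label $z$ with
\[
\tau(z)\le\tau(w)\quad\text{and}\quad J(z)+\theta(R)\le J(w).
\]
Any other child is queued. It becomes the label of its cell if that cell has no label or a more expensive one. If the queue empties, the output is \NULL. The threshold in~\cite{PF} is
\begin{equation}\label{eq:thr}
\theta(R)=\frac{\sqrt n}{\eta(R)}\frac{L_g}{L_f}\bigl(e^{L_fh(R)/R}-1\bigr),
\end{equation}
where $L_g$ is a Lipschitz constant of $g$.

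\paragraph{One label per cell.}
Algorithm~\ref{alg} is the simpler rule of~\cite{BL,Dolgov}. It has no threshold, no depth limit and no comparison of durations. For bounded $\Xf$ it expands at most
\begin{equation}\label{eq:count}
(2+\eta(R)\operatorname{diam}\Xf)^n
\end{equation}
signals. If $\Xf$ is unbounded, the algorithm is run on its intersection with the open ball of radius $R$ about $\xic$.

\begin{algorithm}[ht]
\caption{Search with one label per cell}\label{alg}
\begin{algorithmic}[1]
\State $Q\gets\{\text{root}\}$
\While{$Q\ne\emptyset$}
\State remove a signal $u$ of least cost from $Q$
\If{$u\in\Ug$} \Return $u$ \EndIf
\If{the cell of $u$ has no label}
\State make $u$ its label, and expand $u$ by adding its feasible children to $Q$
\EndIf
\EndWhile
\State \Return \NULL
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

All results hold however ties are broken.

\begin{theorem}\label{thm:complete}
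The GLC method is resolution complete for every problem satisfying A-1--A-3 if
\begin{equation}\label{eq:new}
\frac{h(R)}R\to\infty\qquad\text{and}\qquad\eta(R)\Bigl(\theta(R)+\frac1R\Bigr)\to\infty .
\end{equation}
The same holds for Algorithm~\ref{alg} if $\eta(R)/R\to\infty$. When $\inf_R\eta(R)>0$, these conditions are also necessary, already for problems with $n=1$, constant $f$ and $g=1$.
\end{theorem}

The threshold \eqref{eq:thr} satisfies $\eta\theta\ge\sqrt n\,L_gh(R)/R$. Hence for $L_g>0$ the second condition in \eqref{eq:old} can be deleted from the theorem of~\cite{PF}. For $L_g=0$ its exact replacement is $\eta(R)/R\to\infty$.

The bound at finite resolution needs more structure. Let $C^3_b$ be the space of vector fields on $\RR^n$ with bounded continuous derivatives of orders $0$ to $3$.
\begin{enumerate}[label=\textbf{B-\arabic*},leftmargin=1cm]
\item The dynamics are $f(x,u)=f_0(x)+\sum_{i=1}^mu_if_i(x)$ with $f_i\in C^3_b$. The set $\Omega$ is compact and convex. The cost $g\ge0$ is bounded and Lipschitz on $\RR^n\times\Omega$.
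\end{enumerate}
Write $[X,Y]=DY\,X-DX\,Y$. Let $\mathcal B$ be the family consisting of $f_0,\dots,f_m$ and the brackets $[f_i,f_j]$, $1\le i<j\le m$. An \emph{adjoint} along a trajectory is a solution of $\dot p=-D_xf(x,u)^Tp$. The second assumption refers to a set $K\subset\RR^n$.
\begin{enumerate}[label=\textbf{B-\arabic*},leftmargin=1cm,start=2]
\item There is $\gamma>0$ such that every trajectory $x:[0,1]\to K$ driven by a signal, from any initial state, and every adjoint along it satisfy
\begin{equation}\label{eq:gram}
\int_0^1\sum_{b\in\mathcal B}\bigl(p(t)\cdot b(x(t))\bigr)^2dt\ge\gamma\|p(1)\|^2 .
\end{equation}
\end{enumerate}

Let $B_r$ denote a closed ball. A solution $u$ with trajectory $x$ has \emph{clearance} $\varepsilon$ if $B_\varepsilon(x(t))\subset\Xf$ for all $t$ and $B_\varepsilon(\en(u))\subset\Xg$. It has \emph{margin} $a$ if $B_a(u(t))\subset\Omega$ for all $t$. Put
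\[
\delta=\frac1R+\frac R{\eta(R)}+d(R).
\]

\begin{theorem}\label{thm:rate}
Assume B-1 and B-2. There is a constant $C$, depending only on $f,g,\Omega$ and $\gamma$, with the following property. Let $\Xf,\Xg,\xic$ satisfy A-1, with $\Xf\subset K$ bounded, and let $C\sqrt\delta\le a\le1$. Then for every solution $u$ with margin $a$ and clearance $C\delta/a$, the output of Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:rate}
J_R\le J(u)+Ca\,(\tau(u)+1).
\end{equation}
Moreover:
\begin{enumerate}[label=(\roman*),leftmargin=1cm]
\item If $g$ does not depend on the input, $Ca$ can be replaced by $C\delta/a$ in \eqref{eq:rate}.
\item If \eqref{eq:gram} holds with the brackets omitted and $C\delta\le1$, then margin and clearance $C\delta$ suffice, and $Ca$ can be replaced by $C\delta$.
\item The same bounds hold for the GLC method with any $\theta\ge0$, provided that $h(R)>2R\tau(u)$.
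\end{enumerate}
\end{theorem}

The competitor $u$ is any measurable signal and need not belong to the tree. Take $\eta(R)=R^2$ and a set $\Omega_R$ of $O(R^m)$ points with $d(R)=O(1/R)$. Then a resolution of order $\varepsilon^{-2}$ competes with all solutions of margin and clearance $\varepsilon$, however long they last. By \eqref{eq:count}, Algorithm~\ref{alg} then integrates
\[
O\bigl((1+\operatorname{diam}\Xf)^n\,\varepsilon^{-4n-2m}\bigr)
\]
steps. If $\inf g>0$, the error in \eqref{eq:rate} is $O(\varepsilon)(1+J(u))$.

\begin{theorem}\label{thm:generic}
(a) Let $m\ge2$, let $K$ be compact, and let $\Omega$ be compact and convex. The systems $(f_0,\dots,f_m)$ satisfying B-2 form an open dense subset of $(C^3_b)^{m+1}$.

(b) Let $m=1$, $n\ge2$, $\Omega=[-1,1]$ and $g=1$. There is a nonempty open subset of $(C^3_b)^2$ in which every system admits open sets $\Xf\subset B_1(0)$ and $\Xg$, and a constant $\kappa>0$, with the following property. For every large $T$, some initial state has a solution of duration $T$ with margin and clearance $\kappa$, and yet Algorithm~\ref{alg} returns \NULL{} whenever $R\ge2^n$ and $\eta(R)<\kappa e^{T/6}$.
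\end{theorem}

\section{Examples}\label{sec:examples}

The examples are analytical. Vector fields are understood to be cut off outside a neighborhood of a compact set $K$.

To verify B-2, define a \emph{Goh pair} to be a trajectory together with a nonzero adjoint such that $p\cdot b(x)=0$ for all $b\in\mathcal B$ throughout an interval. By Lemma~\ref{lem:open} below, B-2 holds on $K$ if there is no Goh pair. Since
\[
\frac d{dt}\,p\cdot f_j=p\cdot[f_0,f_j]+\sum_{i=1}^mu_i\,p\cdot[f_i,f_j],
\]
every Goh pair satisfies
\begin{equation}\label{eq:goh}
p\cdot f_i(x)=p\cdot[f_i,f_j](x)=0\qquad(0\le i,j\le m).
\end{equation}

\paragraph{Pendulum and wheeled robot:}
For the pendulum, $f_0=(x_2,-\sin x_1)$ and $f_1=(0,1)$. For the wheeled robot, $f_0=(\cos x_3,\sin x_3,0)$ and $f_1=(0,0,1)$. In both cases $f_0,f_1,[f_0,f_1]$ span at every point, so Theorem~\ref{thm:rate}(ii) applies.

\paragraph{An unstable mode missed by the linearization:}
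Let $\dot x_1=u_1$, $\dot x_2=u_2$ and $\dot x_3=x_3+x_1u_2-x_2u_1$. The linearization at the origin is not stabilizable. The fields $f_1,f_2$ and $[f_1,f_2]=(0,0,2)$ span everywhere, so Theorem~\ref{thm:rate} applies.

\paragraph{Dry friction:}
Let $\dot x_1=x_2$ and $\dot x_2\in u-\operatorname{Sign}(x_2)$, with $\operatorname{Sign}(0)=[-1,1]$. Monotonicity of $\operatorname{Sign}$ gives unique forward solutions. Theorem~\ref{thm:complete} covers this discontinuous system.

\subsection{Observations and Discussion}

The pendulum experiment of~\cite{PF} takes $h(R)=100R\log R$ and $\eta(R)=R^{2.5}/16$. There $L_f\ge1$, so with the natural logarithm \eqref{eq:old} would require $\eta(R)/R^{101}\to\infty$. In contrast, the parameters of all five experiments in~\cite{PF} satisfy \eqref{eq:new}.

A positive threshold can be expensive. Take $f(x,u)=u$, $\Omega=\Omega_R=\{(1,0),(0,1)\}$, $g=1+u_1$, $\xic=0$, $\Xf=(-2,2)^2$ and $\Xg=\{x_1+x_2>1\}$. Let $\eta(R)\ge R$ and $h(R)>R$. Signals in one cell have the same terminal state, and hence the same cost $2x_1+x_2$. With any $\theta>0$ no label prunes anything, and at least $2^{\lfloor R/2\rfloor}$ signals are expanded. Algorithm~\ref{alg} expands $O(\eta(R)^2)$.

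\section{Analysis of the Pruning Conditions}\label{sec:analysis}

Section~\ref{sec:follow} shows that the expanded signals contain a trajectory with small jumps for each sequence of inputs, and deduces Theorem~\ref{thm:complete}. Section~\ref{sec:correct} chooses the inputs so as to cancel earlier jumps, which gives Theorem~\ref{thm:rate}. Sections~\ref{sec:generic} and~\ref{sec:single} prove Theorem~\ref{thm:generic}.

\subsection{Following a Signal Through the Labels}\label{sec:follow}

Both methods terminate, since each expands finitely many signals. Let $E$ be the set of signals expanded in a run. Its members are feasible and none is a solution. It contains the root if $J_R>0$. For Algorithm~\ref{alg}, set $\theta=0$ and ignore all statements about depth.

\begin{lemma}\label{lem:label}
Let $w$ be a feasible child of a member of $E$, with $J(w)<J_R$ and depth less than $h(R)$. Then either $w\in E$, or some $z\in E$ in the same cell has $J(z)+\theta\le J(w)$ and no greater depth.
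\end{lemma}
\begin{proof}
Every queued signal of cost less than $J_R$ is removed before termination and is not returned. In the GLC method such a signal is expanded. If $w$ is not queued, it is pruned by a label $z$. Labels are queued and $J(z)\le J(w)<J_R$, so $z\in E$.

In Algorithm~\ref{alg}, $w$ is queued. When it is removed, either it is expanded or its cell has a label $z\in E$ that was removed earlier. Since $g\ge0$, signals are removed in nondecreasing order of cost, so $J(z)\le J(w)$. \qed
\end{proof}

Let $z_0\in E$, and let $\hat v$ be a signal that takes a constant value in $\Omega_R$ on each step $[k/R,(k+1)/R)$. To \emph{follow} $\hat v$ from $z_0$, form the child $w_{k+1}$ of $z_k$ with input $\hat v(k/R)$. As long as Lemma~\ref{lem:label} applies, let $z_{k+1}=w_{k+1}$ if $w_{k+1}\in E$, and otherwise let $z_{k+1}$ be the substitute given by the lemma.

Define a curve $y$ that equals $\en(z_k)$ at time $k/R$ and traces the last step of $w_{k+1}$ on $[k/R,(k+1)/R)$. It obeys the dynamics with input $\hat v$, except for a jump of length at most $\sqrt n/\eta$ at each substitution. If $\nu_k$ substitutions occur in the first $k$ steps, induction gives
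\begin{equation}\label{eq:chain}
J(z_k)+\theta\nu_k\le J(z_0)+\int_0^{k/R}g(y,\hat v)\,dt .
\end{equation}
Each step increases the depth by at most one.

\begin{proof}[of Theorem~\ref{thm:complete}]
\emph{Sufficiency.} Always $J_R\ge c^*$. Suppose that $J_R>J(u)+2\alpha$ for some $u\in\Ug$, some $\alpha>0$ and infinitely many $R$, and restrict attention to these $R$. The root is then not a solution, so $T=\tau(u)>0$. Let $x$ be the trajectory of $u$. Choose $r>0$ so that the closed $2r$-neighborhood $V$ of its image lies in $\Xf$. Let $M$ bound $F$ and $g$ on $V\times\Omega$.

On each full step in $[0,T]$, let $u_R$ be a point of $\Omega_R$ nearest to the mean $\bar u_R$ of $u$ over that step. Then $\|u_R-u\|\le2\|\bar u_R-u\|+d(R)$ pointwise. By Lebesgue's differentiation theorem, $u_R\to u$ almost everywhere.

Follow $u_R$ from the root. Stop at the first index $k=k_R$ for which
\begin{equation}\label{eq:stop}
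k=\lfloor RT\rfloor,\quad\text{or}\quad\|\en(z_k)-x(k/R)\|\ge r,\quad\text{or}\quad J(z_k)\ge J(u)+\alpha .
\end{equation}
For large $R$, Lemma~\ref{lem:label} applies at every earlier step. Indeed, a bounded upper semicontinuous inclusion with compact convex values has local solutions~\cite[Ch.~2]{AC}, and these remain in $V$ for a full step once $M/R<r$. The child is therefore feasible. Its cost is below $J(u)+\alpha+M/R<J_R$, and its depth is at most $RT<h(R)$.

The number $\nu$ of substitutions satisfies $\nu\le RT$. Since costs are nonnegative, \eqref{eq:chain} also gives $\theta\nu\le MT$. The total length of the jumps is therefore at most
\[
\frac{\sqrt n\,\nu}{\eta}\le\frac{\sqrt n\,(M+1)T}{\eta\,(\theta+1/R)}\longrightarrow0 .
\]
Hold the curve $y_R$ constant after time $k_R/R$. With its jumps subtracted it is $M$-Lipschitz. Along a subsequence, therefore, $k_R/R\to T_*$ and $y_R$ converges uniformly to a Lipschitz curve $y$ in $V$ with $y(0)=\xic$.

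For $p\in\RR^n$, the function $H_p(x,u)=\max\{p\cdot v:v\in F(x,u)\}$ is upper semicontinuous. The reverse Fatou lemma gives
\[
p\cdot(y(t)-y(s))\le\int_s^tH_p(y,u)\qquad(0\le s<t<T_*).
\]
Differentiate, and let $p$ range over a countable dense set. Since $F$ has compact convex values, $\dot y\in F(y,u)$ almost everywhere on $[0,T_*]$. By A-2, $y=x$ on that interval. The reverse Fatou lemma applied to \eqref{eq:chain} also gives $\limsup J(z_{k_R})\le J(u)$.

For large $R$ in the subsequence, the last two alternatives in \eqref{eq:stop} thus fail. Hence $T_*=T$ and $\en(z_{k_R})\to x(T)$. Since $\Xg$ is open, $z_{k_R}$ is eventually a solution, which contradicts $z_{k_R}\in E$.

\emph{Necessity.} Take $\Xf=\RR$, $\xic=0$ and $g=1$. If $h(R)\le AR$ infinitely often, let $f=1$ and $\Xg=(A,\infty)$. For those $R$ the GLC method returns \NULL, although $c^*<\infty$.

If $\eta(\theta+1/R)\le A$ infinitely often, let $f=1/(3A)$ and $\Xg=(1/\inf\eta,\infty)$. For those $R$, all signals of duration at most $\theta+2/R$ end in the cell $[0,1/\eta)$, which misses the goal. The GLC method labels this cell at cost $1/R$. The least $k\ge2$ with $k/R\ge1/R+\theta$ satisfies $k/R\le\theta+2/R$, so no signal of depth $k$ is queued. Algorithm~\ref{alg} expands only the root. Both return \NULL, although $c^*<\infty$. \qed
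\end{proof}

\subsection{Cancelling the Pruning Error}\label{sec:correct}

Assume B-1 and B-2. Constants in this subsection, including those in $O(\cdot)$, depend only on $f,g,\Omega$ and $\gamma$.

The first lemma halves a deviation in unit time. Motion along a bracket is produced by small loops whose first-order effect vanishes, as in the classical derivation of the Goh condition~\cite[Ch.~20]{AS}. A quantitative second-order open mapping theorem appears in~\cite{LRR}. The estimate needed here is uniform over all measurable reference signals, and it separates the input deviation from the state deviation.

\begin{lemma}\label{lem:correct}
There is $C_1$ such that the following holds for $0<C_1\sqrt\rho\le a\le1$. Let $\bar x:[0,1]\to K$ be a trajectory with signal $\bar u$, and let $\|x_0-\bar x(0)\|\le\rho$. There are measurable $\sigma:[0,1]\to[\frac12,2]$ and $v:[0,1]\to\RR^m$ such that the solution of $\dot x=\sigma f(x,v)$, $x(0)=x_0$, satisfies $\|x(1)-\bar x(1)\|\le\rho/2$ and
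\[
|\sigma-1|\le C_1\rho,\qquad\|v-\bar u\|\le a,\qquad\|x-\bar x\|\le C_1\rho/a\qquad\text{on }[0,1].
\]
If \eqref{eq:gram} holds without brackets, it suffices that $C_1\rho\le1$, and all three displayed bounds can be taken to be $C_1\rho$.
\end{lemma}
\begin{proof}
Let $A(t)=D_xf(\bar x,\bar u)$, with transition matrix $\Phi(t,s)$. Let $B(t)$ have columns $f_1(\bar x(t)),\dots,f_m(\bar x(t))$. For $b\in\mathcal B$ put $\hat b(t)=\Phi(1,t)b(\bar x(t))$. Adjoints have the form $\Phi(1,t)^Tp(1)$, so B-2 says that $G=\int_0^1\sum_b\hat b\hat b^T\,dt\succeq\gamma I$. Set
\[
\zeta=-\Phi(1,0)\frac{x_0-\bar x(0)}\rho,\qquad\beta_b(t)=\hat b(t)^TG^{-1}\zeta .
\]
The functions $\hat b$ and $\beta_b$ have sup norms and Lipschitz constants $O(1)$, and
\begin{equation}\label{eq:zeta}
\sum_{b\in\mathcal B}\int_0^1\beta_b\hat b\,dt=\zeta .
\end{equation}
Suppose $m\ge2$. The case without brackets, which includes $m=1$, is treated at the end.

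\emph{Loops.} Divide $[0,1]$ into $N$ equal intervals, with $N$ to be chosen. The constants in $O(\cdot)$ do not depend on $N$. Divide each interval into $\binom m2$ pieces of equal length $\lambda$, one for each bracket. On a piece $I=[s,s+\lambda]$ assigned to $b=[f_i,f_j]$, define $W:I\to\RR^m$ by
\[
W_i=\sum_{l=1}^{n+1}c_l(\cos l\phi-1),\qquad W_j=\pm\sum_{l=1}^{n+1}c_l\sin l\phi,\qquad\phi=\frac{2\pi(t-s)}\lambda .
\]
The other components are zero, and the sign is that of $\beta_b(s)$. Then $W$ vanishes at both ends of $I$, and $\int_IW_i\dot W_j=\pm\pi\sum_llc_l^2$. Choose $c\in\RR^{n+1}$ so that
\begin{equation}\label{eq:loop}
\int_I\Phi(1,t)B(t)\dot W\,dt=0,\qquad\int_IW_i\dot W_j\,dt=\frac{\beta_b(s)}N .
\end{equation}
The first requirement is a system of $n$ homogeneous linear equations in $n+1$ unknowns. A nonzero solution can be scaled to meet the second. It follows that $W=O(\lambda^{1/2})$ and $\dot W=O(\lambda^{-1/2})$.

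\emph{First and second variations.} Let $\dot\xi=A\xi+B\dot W$, $\xi(0)=0$. By \eqref{eq:loop}, $\xi$ vanishes at the ends of every piece. Since $\Phi(t,\cdot)B(\cdot)$ is Lipschitz, integration by parts within a piece gives $\xi=BW+O(\lambda^{3/2})$. Define
\[
q=\tfrac12D_x^2f(\bar x,\bar u)[\xi,\xi]+\sum_{k=1}^m\dot W_k\,Df_k(\bar x)\xi=O(1).
\]
On a piece $I$ the first term has integral $O(\lambda^2)$. In the second term, substitute the expression for $\xi$ and freeze the Lipschitz coefficients at $s$. This gives
\begin{align*}
\int_I\Phi(1,t)q\,dt
&=\Phi(1,s)\sum_{k,l}(Df_k\,f_l)(\bar x(s))\int_IW_l\dot W_k\,dt+O(\lambda^2)\\
&=\frac{\beta_b(s)\hat b(s)}N+O(\lambda^2),
\end{align*}
because $\int_IW_l\dot W_k$ is antisymmetric in $k,l$. Summed over the pieces, these are Riemann sums for the bracket terms of \eqref{eq:zeta}, with total error $O(1/N)$. Now let
\[
\dot\chi=A\chi+q+\sum_{i=0}^m\beta_{f_i}f_i(\bar x),\qquad\chi(0)=\frac{x_0-\bar x(0)}\rho .
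\]
Then $\chi=O(1)$, and variation of constants together with \eqref{eq:zeta} gives $\chi(1)=O(1/N)$.

\emph{The perturbed system.} Put
\[
\sigma=1+\rho\beta_{f_0},\qquad v_i=\frac{\bar u_i+\sqrt\rho\,\dot W_i+\rho\beta_{f_i}}\sigma .
\]
For $C_1$ large, $\sigma\in[\frac12,2]$, and
\[
\sigma f(x,v)=f(x,\bar u)+\sqrt\rho\sum_{i=1}^m\dot W_if_i(x)+\rho\sum_{i=0}^m\beta_{f_i}f_i(x).
\]
Let $\alpha=\sqrt{\rho/\lambda}\ge\sqrt\rho$, and suppose $\alpha\le1$. Then $v-\bar u=O(\alpha)$, and the right side has Lipschitz constant $O(1)$ in $x$.

The curve $\tilde x=\bar x+\sqrt\rho\,\xi+\rho\chi$ starts at $x_0$, and $\tilde x-\bar x=O(\rho/\alpha)=O(\sqrt\rho)$. Expand the three terms of $\sigma f(\tilde x,v)$ about $\bar x$. By the equations for $\xi$ and $\chi$, their sum is $\dot{\tilde x}$ plus remainders $O(\rho^{3/2})$, $O(\alpha\rho)$ and $O(\rho^{3/2})$, respectively. Gr\"onwall's inequality gives $x-\tilde x=O(\alpha\rho)$. Since $\xi(1)=0$,
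\[
\|x-\bar x\|=O(\rho/\alpha),\qquad\|x(1)-\bar x(1)\|=O(\rho/N+\alpha\rho).
\]

Take $N=\lfloor\kappa a^2/\rho\rfloor$. If $N\ge1$, then $\alpha$ is within constant factors of $\sqrt\kappa\,a$. First fix $\kappa$ so small that $\alpha\le1$, $\|v-\bar u\|\le a$, and the term $O(\alpha\rho)$ is at most $\rho/4$. Then take $C_1$ so large that $N\ge\lfloor\kappa C_1^2\rfloor$ makes the term $O(\rho/N)$ at most $\rho/4$, and that the remaining bounds hold.

Without brackets, omit them from $G$ and take $W=0$. Then $\xi=q=0$ and $\chi(1)=0$, all deviations are $O(\rho)$, and $x-\tilde x=O(\rho^2)$. This proves the last statement, which implies the first when $m=1$. \qed
\end{proof}

The next lemma turns a measurable signal into a member of $E$. It rounds the input while controlling its running integral, as in sum-up rounding~\cite{SBD}. It uses the following theorem of B\'ar\'any and Grinberg~\cite{BG}: if sets $S_1,\dots,S_N$ lie in the unit ball of $\RR^k$ and each has $0$ in its convex hull, there are $s_i\in S_i$ with $\|s_1+\dots+s_j\|\le2k$ for all $j$.

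\begin{lemma}\label{lem:block}
There is $C_2$ such that the following holds. Let $z\in E$, let $v$ be a signal of duration $s\le2$, and let $x$ be its trajectory from $\en(z)$. Suppose that $B_{C_2\delta}(x(t))\subset\Xf$ for all $t$, that the depth of $z$ is less than $h(R)-Rs$, and that
\[
c:=J(z)+\int_0^sg(x,v)\,dt+C_2\delta<J_R .
\]
Then some $z'\in E$ has $\|\en(z')-x(s)\|\le C_2\delta$ and $J(z')\le c$. Its depth exceeds that of $z$ by at most $Rs$.
\end{lemma}
\begin{proof}
Let $t_k=k/R$ and $N=\lfloor Rs\rfloor$. For $k<N$ put $\Gamma_k(\omega)=(\omega,g(x(t_k),\omega))\in\RR^{m+1}$. The mean $\bar\Gamma_k$ of $\Gamma_k(v(t))$ over $[t_k,t_{k+1}]$ lies in the convex hull of the compact set $\Gamma_k(\Omega)$. By the B\'ar\'any--Grinberg theorem, there are $\omega_k\in\Omega$ for which all partial sums of $\Gamma_k(\omega_k)-\bar\Gamma_k$ are $O(1)$.

On step $k$, let $\hat v$ be a point of $\Omega_R$ nearest to $\omega_k$. Since $x$ and $g$ are Lipschitz, for $t\le t_N$ we have
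\begin{equation}\label{eq:round}
\int_0^t(\hat v-v)=O(\delta),\qquad\int_0^t\bigl(g(x,\hat v)-g(x,v)\bigr)=O(\delta).
\end{equation}
Each $f_i(x(\cdot))$ is Lipschitz, so integration by parts gives $\int_0^t(f(x,\hat v)-f(x,v))=O(\delta)$ as well.

Follow $\hat v$ from $z$, and suppose that $z_0,\dots,z_k$ have been constructed, with $k<N$. The differential equation defines $y$ on $[0,t_{k+1})$ whether or not $w_{k+1}$ is feasible. The jumps have total length at most $2R\sqrt n/\eta=O(\delta)$. Hence
\[
\|y(t)-x(t)\|\le O(1)\int_0^t\|y-x\|+O(\delta),
\]
and Gr\"onwall's inequality gives $\|y-x\|=O(\delta)$. For $C_2$ large enough, $w_{k+1}$ is therefore feasible. By \eqref{eq:chain}, \eqref{eq:round} and $g\ge0$,
\[
J(w_{k+1})\le J(z)+\int_0^{t_{k+1}}g(x,v)\,dt+O(\delta)\le c<J_R .
\]
Lemma~\ref{lem:label} applies, so the construction reaches $z'=z_N$. The final jump and $\|x(s)-x(t_N)\|$ are both $O(\delta)$, which completes the proof. \qed
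\end{proof}

\begin{proof}[of Theorem~\ref{thm:rate}]
Let $\bar x$ be the trajectory of $u$, and put $T=\tau(u)$ and $\rho=2C_2\delta$. For $C$ large enough, Lemma~\ref{lem:correct} applies with this $\rho$. Let $\mu=C_3a$, or $\mu=C_3\delta/a$ in case (i), or $\mu=C_3\delta$ in case (ii). Here $C_3$ is a sufficiently large constant and $C\ge C_3$.

Suppose that $J_R>J(u)+\mu(T+1)$. We claim that for each integer $j$ with $0\le j\le T$ there is $z^j\in E$, of depth at most $2Rj$, with
\begin{equation}\label{eq:ind}
\|\en(z^j)-\bar x(j)\|\le\rho,\qquad J(z^j)\le\int_0^jg(\bar x,u)\,dt+j\mu .
\end{equation}
The root serves for $j=0$.

Given $z^j$ with $j+1\le T$, apply Lemma~\ref{lem:correct} to $\bar x$ on $[j,j+1]$ with $x_0=\en(z^j)$. By the margin, $v$ takes values in $\Omega$. The change of time $t'=\int\sigma$ turns $v$ into a signal of duration at most $2$, whose trajectory traces $x$. Its cost is
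\[
\int\sigma g(x,v)\le\int_j^{j+1}g(\bar x,u)+O\bigl(\rho+\|x-\bar x\|_\infty+\|v-u\|_\infty\bigr),
\]
where the last term is absent in case (i). In each case the error is at most $\mu-C_2\delta$; for the general case note that $\delta/a\le a$.

The clearance of $u$ is at least $\|x-\bar x\|_\infty+C_2\delta$, and for the GLC method $2R(j+1)<h(R)$. Lemma~\ref{lem:block} therefore yields $z^{j+1}$, ending within $\rho/2+C_2\delta=\rho$ of $\bar x(j+1)$. This proves \eqref{eq:ind}.

Finally, apply the remainder of $u$, uncorrected, from $\en(z^{\lfloor T\rfloor})$. It lasts less than one time unit, so its state and cost errors are $O(\delta)$. Lemma~\ref{lem:block} gives a member of $E$ ending within $O(\delta)$ of $\bar x(T)$. By the clearance it is a solution, a contradiction. \qed
\end{proof}

\subsection{Generic Systems with Two or More Inputs}\label{sec:generic}

Write $\mathbf f=(f_0,\dots,f_m)$.

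\begin{lemma}\label{lem:open}
Let $K$ be compact, and let $\Omega$ be compact and convex. Then B-2 holds if and only if there is no Goh pair on $[0,1]$ with states in $K$ and inputs in $\Omega$. The set of such $\mathbf f$ is open in $(C^3_b)^{m+1}$.
\end{lemma}
\begin{proof}
A Goh pair violates \eqref{eq:gram}. Now let $\mathbf f^k\to\mathbf f$. Take signals $u^k$, trajectories $x^k$ in $K$ and adjoints $p^k$ of $\mathbf f^k$, with $\|p^k(1)\|=1$, for which the integral in \eqref{eq:gram} tends to zero. Along a subsequence, $(x^k,p^k)$ converges uniformly and $u^k$ converges weakly in $L^2$ to a signal with values in $\Omega$. The state and adjoint equations are affine in the input, so they pass to the limit. The limit is a Goh pair of $\mathbf f$.

Taking $\mathbf f^k=\mathbf f$ proves the equivalence. Taking $(x^k,p^k)$ to be Goh pairs shows that the complement is closed. \qed
\end{proof}

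Chitour, Jean and Tr\'elat~\cite{CJT} proved that generic smooth multi-input systems have no nonconstant Goh trajectories. Equilibria must be excluded here as well, so we give a direct proof for polynomial systems that covers both.

\begin{lemma}\label{lem:poly}
Let $m\ge2$ and $D\ge2n+1$. Almost every tuple $\mathbf f$ of polynomial vector fields of degree at most $D$ has no Goh pair, on any interval and for any bounded measurable input.
\end{lemma}
\begin{proof}
We use a dimension count. Consider smooth equations $\Psi(\mathbf f,\omega)=0$, where $\omega$ ranges over a manifold whose dimension is less than the number of equations. The zeros at which $D_{\mathbf f}\Psi$ is onto form a manifold of lower dimension than the space of tuples. Its projection to that space is a null set. Finitely many such sets are removed below.

\emph{Step 1: along a Goh pair, $f_0(x),\dots,f_m(x)$ have rank at least $m$.} Suppose that the rank at some point is $k<m$. Choose a basis $(f_i(x))_{i\in I}$ of the span and two distinct indices $j,j'\notin I$. By \eqref{eq:goh},
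\begin{gather*}
f_j(x)=\sum_{i\in I}\alpha_if_i(x),\qquad f_{j'}(x)=\sum_{i\in I}\alpha'_if_i(x),\\
p\cdot f_i(x)=0,\qquad p\cdot[f_i,f_j](x)=0\qquad(i\in I).
\end{gather*}
With $\|p\|=1$, these are $2n+2k$ equations in the $2n+2k-1$ unknowns $(x,p,\alpha,\alpha')$.

Varying $Df_j(x)$ changes only the fourth group, and changes it arbitrarily because the $f_i(x)$ are independent. Varying $f_j(x)$ and $f_{j'}(x)$ changes the first two groups arbitrarily and leaves the third fixed. Varying the $f_i(x)$ changes the third arbitrarily. Thus $D_{\mathbf f}\Psi$ is onto, and the claim holds outside a null set.

\emph{Step 2: if there is a Goh pair, there is one with a smooth input.} Write the state and adjoint equations as $\dot z=H(z,u)$, where $z=(x,p)$. A Goh pair stays in the semialgebraic set
\[
Z_0=\{(x,p):p\ne0,\ p\cdot b(x)=0\text{ for all }b\in\mathcal B\}.
\]
Choose a semialgebraic $Z\subset Z_0$ of least dimension such that $\{t:z(t)\in Z\}$ has positive measure. A semialgebraic set is a finite union of semialgebraic smooth submanifolds~\cite{BCR}, so we may take $Z$ to be one.

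At almost every time spent in $Z$, the velocity is tangent to $Z$. The pair therefore spends positive time in the semialgebraic set
\[
Z'=\{z\in Z:H(z,v)\in T_zZ\text{ for some }v\in\RR^m\}.
\]
By minimality $\dim Z'=\dim Z$, so $Z'$ contains a nonempty open subset of $Z$. Tangency is an affine system of equations in $v$. On a smaller open subset it has constant rank, and its least-norm solution $v(z)$ is smooth. An integral curve of $H(z,v(z))$ in $Z$ is the required pair.

\emph{Step 3: the trajectory of this pair cannot be constant.} If it is, $f_0(x)$ lies in the span of $f_1(x),\dots,f_m(x)$. By Step 1 these $m$ vectors are independent, so $u$ is constant. Put $A=D_xf(x,u)$, and let $\hat B$ have columns $f_1(x),\dots,f_m(x),[f_1,f_2](x)$. The values of $p$ span a nonzero $A^T$-invariant subspace of $\ker\hat B^T$. Hence there are $\lambda\in\mathbb C$ and a unit vector $w\in\mathbb C^n$ with
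\[
f(x,u)=0,\qquad A^Tw=\lambda w,\qquad\hat B^Tw=0 .
\]

The map $\mathbf f\mapsto(f(x,u),A,\hat B)$ is a submersion here. To see this, vary $f_1(x),\dots,f_m(x)$, then $Df_2(x)$ (using $f_1(x)\ne0$), and then $f_0(x)$ and $Df_0(x)$. If $\lambda$ is real, take $w$ real. There are then $2n+m+1$ equations in $2n+m$ unknowns. Otherwise $\operatorname{Re}w$ and $\operatorname{Im}w$ are independent, and there are $3n+2m+2$ real equations in $3n+m+1$ real unknowns. In both cases $D_{\mathbf f}\Psi$ is onto, and the count applies.

\emph{Step 4: the trajectory cannot move.} Suppose that $\dot x(0)\ne0$. By Step 1, $\dot x(0),f_1(x(0)),\dots,f_m(x(0))$ have rank at least $2$. After renumbering the inputs, $\dot x(0)$ and $f_1(x(0))$ are independent. Put
\[
\psi_i=p\cdot f_i(x)\quad(1\le i\le m),\qquad\psi_*=p\cdot[f_1,f_2](x),\qquad N=2n+1 .
\]
The Taylor coefficients of these $m+1$ functions at $t=0$, of orders $0$ to $N-1$, vanish. They are polynomials in $\mathbf f$ and $\omega=(x(0),p(0),u(0),\dots,u^{(N-1)}(0))$. This gives $(m+1)N$ equations in $2n+mN<(m+1)N$ unknowns. It remains to show that $D_{\mathbf f}\Psi$ is onto.

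Choose $w\in\RR^n$ with $p(0)\cdot w=1$. Choose affine functions $s,\ell$ vanishing at $x(0)$, with
\[
ds(\dot x(0))=1,\qquad d\ell(\dot x(0))=0,\qquad d\ell(f_1(x(0)))=1 .
\]
Along the trajectory, $s=t+O(t^2)$ and $\ell=O(t^2)$. For a polynomial $\varphi$, vary $f_i$ in the direction $\varphi w$ and $f_0$ in the direction $-u_i(0)\varphi w$, with $\omega$ fixed. Primes denote first variations. The variation of $f(\cdot,u(t))$ is $(u_i(t)-u_i(0))\varphi w$, whose first factor is $O(t)$. For $0\le k<N$, the variational equations give the following.
\begin{itemize}
\item For $\varphi=s^k$, we have $x',p'=O(t^{k+1})$. Hence $\psi_i'=t^k+O(t^{k+1})$, $\psi_j'=O(t^{k+1})$ for $j\ne i$, and $\psi_*'=O(t^{\max(k-1,0)})$.
\item For $i=2$ and $\varphi=\ell s^k$, we have $\varphi=O(t^{k+2})$ and $d\varphi=t^kd\ell+O(t^{k+1})$ along the trajectory, so $x',p'=O(t^{k+2})$. Hence $\psi_*'=t^k+O(t^{k+1})$, and $\psi_j'=O(t^{k+2})$ for $1\le j\le m$.
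\end{itemize}
All these variations have degree at most $D$. Give the coefficient of $t^k$ weight $k$ in each $\psi_j$, and weight $k+3/2$ in $\psi_*$. Each variation changes its own coefficient by $1$ and otherwise changes only coefficients of greater weight. The resulting square matrix is triangular with unit diagonal, so $D_{\mathbf f}\Psi$ is onto. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:generic}(a)]
Openness is Lemma~\ref{lem:open}. Let $\chi$ be a smooth compactly supported function equal to $1$ near $K$. Any $\mathbf f$ can be approximated in $C^3$ on the support of $\chi$ by a polynomial tuple $\mathbf q$. By Lemma~\ref{lem:poly}, $\mathbf q$ can be chosen to have no Goh pair. Then $\mathbf f+\chi(\mathbf q-\mathbf f)$ is close to $\mathbf f$, and it satisfies B-2 by Lemma~\ref{lem:open}. \qed
\end{proof}

\subsection{Systems with One Input}\label{sec:single}

The obstruction is a quadratic drift of one sign, of the kind known to prevent local controllability with a scalar input~\cite{BM}. Here it acts on an unstable mode.

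\begin{proof}[of Theorem~\ref{thm:generic}(b)]
Consider the systems that are $C^3$-close on $B_1(0)$ to
\[
f_0=(-x_1,\ x_2+\|x\|^2,\ -x_3,\dots,-x_n),\qquad f_1=e_1 .
\]
The flow of $f_1$ from the hyperplane $x_1=0$ defines coordinates on $B_{1/2}(0)$ that are $C^3$-close to the identity. In them $f_1=e_1$, and $f_0$ is $C^2$-close to the displayed field. We work in these coordinates, which change distances by bounded factors.

With $p=(0,1,p_3,\dots,p_n)$, consider the $2n$ equations
\[
f_0(x^*)+u^*e_1=0,\qquad Df_0(x^*)^Tp=\lambda p
\]
in the $2n$ unknowns $x^*,u^*,p_3,\dots,p_n,\lambda$. For the displayed system, $x^*=0$, $u^*=0$, $p=e_2$, $\lambda=1$ is a solution. The linearized equations there are
\[
u'=x_1',\quad x_i'=0\ (i\ge2),\qquad x_1'=0,\quad\lambda'=2x_2',\quad p_i'=x_i'\ (i\ge3),
\]
and they have only the zero solution. Every nearby system therefore has a nearby solution.

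Put $\psi(x)=p\cdot(x-x^*)$. The function $p\cdot f_0$ vanishes at $x^*$, has gradient $\lambda p$ there, and has Hessian close to $2I$. Since $p\cdot e_1=0$, every trajectory in $B_{1/2}(0)$ satisfies
\begin{equation}\label{eq:barrier}
\dot\psi\ge\lambda\psi+\tfrac12\|x-x^*\|^2 .
\end{equation}

Under the constant input $u^*$, the point $x^*$ is a saddle. Its unstable eigenvalue is $\lambda\approx1$, and its unstable direction is close to $e_2$. One branch of the unstable manifold is thus an orbit $o:(-\infty,0]\to B_{1/4}(0)$ with $\psi(o(0))<0$ and $\|o(t)-x^*\|=O(e^{t/2})$. Set
\[
\Xf=\{\|x\|<\tfrac12\},\quad\Xg=\{x\in\Xf:\psi(x)<\tfrac12\psi(o(0))\},\quad\xic=o(-T).
\]
The constant signal $u^*$ of duration $T$ is a solution. Its margin and clearance are bounded below independently of $T$.

Now take any solution. By \eqref{eq:barrier}, $e^{-\lambda t}\psi(x(t))$ is nondecreasing. It is negative at the end, so
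\[
e^{\lambda t}\psi(\xic)\le\psi(x(t))<0
\]
throughout. Since $\psi(\xic)=O(e^{-T/2})$, the solution lasts longer than one time unit when $T$ is large. Integrating \eqref{eq:barrier} gives $\int_0^1\|x-x^*\|^2\,dt=O(e^{-T/2})$. The speed is bounded, so $\|x(t)-x^*\|=O(e^{-T/6})$ on $[0,1]$.

If Algorithm~\ref{alg} returns this solution, its ancestors of durations $0,1/R,\dots,1$ are labels of $R+1$ distinct cells. A set of diameter less than $1/\eta$ meets at most $2^n$ cells. For $R\ge2^n$ it follows that $1/\eta=O(e^{-T/6})$, as claimed. \qed
\end{proof}

\begin{remark}
The margin in Theorem~\ref{thm:rate} cannot be dropped. The system $\dot x=x+u$ with $\Omega=[-1,1]$ satisfies B-2 on $[-2,2]$. Take $\Xf=(-2,2)$, $\Xg=(-\frac12,\frac12)$ and $\xic=1-e^{-T}$, with $T\ge2$. The signal $u=-1$ of duration $T$ has clearance $1/4$. Every solution satisfies $1-e^{t-T}\le x(t)<1$. By the same count of cells, Algorithm~\ref{alg} with $R\ge2$ succeeds only if $\eta(R)\ge e^{T-1}$.
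\end{remark}

\section{Conclusion}

Under A-1--A-3, and for cells of bounded size, resolution completeness of the GLC method is decided by the two limits in \eqref{eq:new}. The exponential partition scaling of~\cite{PF} is not needed for convergence. For generic control-affine systems with two or more inputs, on a compact set, it is not needed at finite resolution either, provided that the competing solution has an input margin. For the search with one label per cell, this second statement fails without the margin, and it fails on an open set of single-input systems.

Whether the condition $a\ge C\sqrt\delta$ in Theorem~\ref{thm:rate} can be relaxed remains open, and the exponent $4n+2m$ is not claimed to be optimal. It would also be useful to estimate $\gamma$ for particular mechanical systems.

\begin{thebibliography}{99}

\bibitem{BL} Barraquand, J., Latombe, J.C.: Nonholonomic multibody mobile robots: controllability and motion planning in the presence of obstacles. Algorithmica \textbf{10} (1993) 121--155

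\bibitem{Dolgov} Dolgov, D., Thrun, S., Montemerlo, M., Diebel, J.: Path planning for autonomous vehicles in unknown semi-structured environments. Int. J. Robotics Research \textbf{29}(5) (2010) 485--501

\bibitem{SST} Li, Y., Littlefield, Z., Bekris, K.E.: Asymptotically optimal sampling-based kinodynamic planning. Int. J. Robotics Research \textbf{35}(5) (2016) 528--564

\bibitem{RDG} Moncton, M., Frew, E.: Rapidly-iterating grid-based near-optimal kinodynamic motion planning. arXiv:2609.22733 (2026)

\bibitem{PF} Paden, B., Frazzoli, E.: A generalized label correcting method for optimal kinodynamic motion planning. arXiv:1607.06966 (2016)

\bibitem{Thesis} Paden, B.: The generalized label correcting method for optimal kinodynamic motion planning. PhD thesis, MIT. arXiv:1705.04721 (2017)

\bibitem{DH} Deshpande, S.A., How, J.P.: Dispersive forward tree search for optimal control: coverage, complexity, and computation. arXiv:2608.26314 (2026)

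\bibitem{DXCR} Donald, B., Xavier, P., Canny, J., Reif, J.: Kinodynamic motion planning. J. ACM \textbf{40}(5) (1993) 1048--1066

\bibitem{SP} Saint-Pierre, P.: Approximation of the viability kernel. Appl. Math. Optim. \textbf{29} (1994) 187--209

\bibitem{AS} Agrachev, A.A., Sachkov, Y.L.: Control Theory from the Geometric Viewpoint. Springer (2004)

\bibitem{LRR} Lazrag, A., Rifford, L., Ruggiero, R.: Franks' lemma for $C^2$-Ma\~n\'e perturbations of Riemannian metrics and applications to persistence. arXiv:1502.01145 (2015)

\bibitem{CJT} Chitour, Y., Jean, F., Tr\'elat, E.: Singular trajectories of control-affine systems. SIAM J. Control Optim. \textbf{47}(2) (2008) 1078--1095

\bibitem{AC} Aubin, J.P., Cellina, A.: Differential Inclusions. Springer (1984)

\bibitem{SBD} Sager, S., Bock, H.G., Diehl, M.: The integer approximation error in mixed-integer optimal control. Math. Program. \textbf{133} (2012) 1--23

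\bibitem{BG} B\'ar\'any, I., Grinberg, V.S.: On some combinatorial questions in finite-dimensional spaces. Linear Algebra Appl. \textbf{41} (1981) 1--9

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.F.: Real Algebraic Geometry. Springer (1998)

\bibitem{BM} Beauchard, K., Marbach, F.: Quadratic obstructions to small-time local controllability for scalar-input differential systems. arXiv:1705.07991 (2017)

\end{thebibliography}
\end{document}
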